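# Unmatched Control Barrier Functions with Disturbances: The Exact Leading-Order Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopez and Slotine proposed to keep a system with unmatched parametric uncertainty safe by designing one control barrier function per model and choosing among them online. We determine, to leading order, the worst-case safety margin that such a family requires when the system is also disturbed. The parameter set $\Theta\subset\mathbb R^p$ is any compact set, and no excitation is needed. We assume that the regressor, the barrier gradients and the differences between barriers are bounded on the safe set. For finite-energy disturbances, a switching law driven by the prediction error is safe with $L$ times the known-model margin, plus a term logarithmic in the regressor and gradient bounds. Here $L$ is any number above an explicit invariant $\ell(\Theta)$. For every $\Theta$, no causal controller can guarantee a factor below $\ell(\Theta)$ on all such systems. The invariant equals $1$ for convex sets and lies in $[2,p+1]$ for all others. Under Brownian noise of bounded intensity, the optimal worst-case exponent of the failure probability is divided by the same invariant. An example shows that the original theorem needs a larger margin even without disturbances.

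## 1 Introduction

Adaptive safety combines control barrier functions with online parameter estimation [1, 2]. When the uncertainty is unmatched, the barrier usually depends on the unknown parameters. Lopez and Slotine [3] proposed to design it for each model separately and to insert an estimate, with a variable adaptation gain compensating for the motion of that estimate. Later work developed individual gains for stabilization [4], input-to-state safety with respect to the estimation error [5], and constraints tightened by certified error bounds [6, 7]. The recent method of [7] handles input limits, but needs one backup controller that works for all models.

The analysis in [3] has no disturbance. A disturbance both pushes the state toward the boundary and makes a wrong model look right, so the margin that suffices for a known model may fail. Supervisory control bounds the second effect by a factor that grows with the number of candidate models [8]. Minimax adaptive control gives gain bounds for finitely many linear models [9]. Consistent model chasing treats bounded disturbances [10], and is exactly optimal for a scalar linear problem [11]. Saligrama [12] bounds from below the regret of safe adaptation. To our knowledge, the optimal margin for a family of model-dependent barriers under finite-energy or Brownian disturbances was not known.

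This paper identifies its leading term for every compact parameter set, under the boundedness conditions of Assumption 2. Theorem 1 replaces the main theorem of [3] by an all-time guarantee that allows disturbances, keeps the estimate in a possibly nonconvex set, and changes it only finitely often. The known-model margin is multiplied by a factor arbitrarily close to $\ell(\Theta)$, and an explicit term is added. Theorem 2 shows that no causal controller has a smaller worst-case factor. Theorems 3 and 4 give the matching pair of bounds for Brownian noise. In particular, adaptation is free to leading order exactly when $\Theta$ is convex, and any failure of convexity at least doubles the worst-case margin.

Several ingredients are borrowed. Log-determinant regularization comes from online learning [13, 14], where it has also been applied to lifted moment matrices [15]. Leverage is a basic quantity in optimal design [16], dead zones are classical in adaptive control [17], and the importance of convexity for squared loss is known in statistics [18].

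**Notation:** The symbol $|\cdot|$ is the Euclidean norm and $\preceq$ is the semidefinite order. The true parameter is $\theta$, its estimate is $\hat\theta$, and $\vartheta$ is a generic model. We put $\xi_\vartheta=(1,\vartheta)\in\mathbb R^{p+1}$. Unmarked gradients are taken in $x$.

## 2 Problem Formulation

We study
$$\dot x=f(x)-\Delta(x)^\top\theta+g(x)u+\sigma(x)w,\qquad u\in\mathbb U\subseteq\mathbb R^m, \tag{1}$$
where $f,\Delta,g,\sigma$ are known and locally Lipschitz, and $w$ is an unknown square-integrable disturbance. The matrix $\sigma$ may have any rank, and $\sigma=0$ is the setting of [3]. The state evolves in a closed set $\mathbb X\subseteq\mathbb R^n$ that it cannot leave, for instance $\mathbb R^n$.

**Assumption 1.** The constant vector $\theta$ lies in a known compact set $\Theta\subset\mathbb R^p$.

After passing to its affine hull, we may suppose that $\Theta$ affinely spans $\mathbb R^p$. Statements about trajectories refer to their maximal interval of existence. If the safe set is bounded, the safe trajectories below exist for all time.

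## 3 Background: Certainty Equivalence Adaptive Safety

Given $C^1$ functions $h_\vartheta$, let
$$\mathcal C_\vartheta=\{x\in\mathbb X:h_\vartheta(x)\ge0\},\qquad \mathcal C=\bigcup_{\vartheta\in\Theta}\mathcal C_\vartheta .$$
An adaptive trajectory is *safe* if $x(t)\in\mathcal C_{\hat\theta(t)}$ for all $t$. Throughout, $\alpha:\mathbb R\to\mathbb R$ is continuous and strictly increasing, with $\alpha(0)=0$.

Theorem 2 of [3] considers controllers that satisfy
$$\nabla h_{\hat\theta}^\top\big[f-\Delta^\top\hat\theta+gu\big]\ge-\alpha(h_{\hat\theta}-b),\qquad b=\frac{|\tilde\theta_{\max}|^2}{2\gamma}, \tag{2}$$
where $\tilde\theta_{\max}$ bounds the estimation error. It asserts safety whenever $h_{\hat\theta(0)}(x_0)\ge b$, under the law
$$\dot{\hat\theta}=\gamma v\,\Delta\nabla h_{\hat\theta},\qquad \dot v=-\frac{v}{h_{\hat\theta}+\eta_0}\,\nabla_{\hat\theta}h_{\hat\theta}^\top\,\dot{\hat\theta}. \tag{3}$$
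Here $\eta_0>0$, and we have written the law in terms of the value $v\ge1$ of its bounded scaling function.

A large $\gamma$ would thus permit an arbitrarily small margin $b$. This is not possible in general.

**Example 1.** Take $\dot x_1=\frac14-\theta x_2$ and $\dot x_2=-x_2$, with $\Theta=[0,1]$ and $h_\vartheta=x_1-\vartheta x_2$. Let $\alpha(r)=r/25$ and $\gamma=2$, so $b=\frac14$. The left side of (2) equals $\frac14$, so (2) holds wherever $h_{\hat\theta}\ge-6$.

Start from $x_0=(\frac14,1)$, $\hat\theta(0)=0$ and $v(0)=1$, with $\theta=1$. Then $x_1(1)=e^{-1}-\frac12<0$, so $h_\vartheta(x(1))<0$ for all $\vartheta\ge0$.

With $\eta_0=25$, the law (3) is well defined on $[0,1]$. Indeed, while $v\le2$ we have $0\le\hat\theta\le4$, $h_{\hat\theta}\ge-5$ and $0\le\dot v\le0.4$. Hence $v$ stays in $[1,1.4]$, and safety fails.

The proof in [3] compares an auxiliary function with the threshold $v\eta_0$ as though that threshold were constant. A valid margin must account for the dependence of $h_\vartheta$ on $\vartheta$.

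## 4 Main Results

### 4.1 Overview

We first define the invariant $\ell(\Theta)$ and a rule for selecting a model. We then prove that the resulting controller is safe, and finally that its margin has the optimal leading coefficient.

Let $\mathcal M$ be the convex hull of $\{\xi_\vartheta\xi_\vartheta^\top:\vartheta\in\Theta\}$. This set is compact and contains a positive definite matrix. Each $M\in\mathcal M$ is the moment matrix of a finitely supported distribution on $\Theta$, and it determines the mean $\bar\theta$ and covariance $\Sigma$ of that distribution. If $M\succ0$, the *leverage* of $\vartheta$ is
$$\xi_\vartheta^\top M^{-1}\xi_\vartheta=1+(\vartheta-\bar\theta)^\top\Sigma^{-1}(\vartheta-\bar\theta). \tag{4}$$
It is at most $s$ if and only if $\xi_\vartheta\xi_\vartheta^\top\preceq sM$.

**Definition 1 (Leverage Factor).**
$$\ell=\ell(\Theta)=\sup_{M\in\mathcal M,\ M\succ0}\ \min_{\vartheta\in\Theta}\ \xi_\vartheta^\top M^{-1}\xi_\vartheta .$$

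The min-max counterpart of this quantity always equals $p+1$ [16]. The max-min depends on the shape of $\Theta$, as the following result shows. Its proof is in the Appendix.

**Proposition 1.**

- (a) $1\le\ell\le p+1$.
- (b) If $\Theta$ is a union of $j$ convex sets, then $\ell\le j$.
- (c) If $\Theta$ is not convex, then $\ell\ge2$.
- (d) $\ell=p+1$ for $\{-1,1\}^p$ and for every shell $\{r_1\le|\vartheta|\le r_2\}$ with $0<r_1\le r_2$.

For example, a nonconvex union of two convex sets has $\ell=2$ in every dimension. This covers a single gain of unknown sign that is bounded away from zero.

### 4.2 Model Selection

Fix $\mu>0$. For a symmetric matrix $S$, define
$$\Phi(S)=\min_{M\in\mathcal M,\ M\succ0}\big\{\operatorname{tr}(SM)-\mu\log\det M\big\}. \tag{5}$$
By compactness and strict convexity, there is a unique minimizer $M(S)$. We select
$$\hat\theta(S)\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\ \xi_\vartheta^\top M(S)^{-1}\xi_\vartheta,\qquad\text{so that}\qquad \xi_{\hat\theta}\xi_{\hat\theta}^\top\preceq\ell M(S). \tag{6}$$
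Ties are broken lexicographically. Whatever data arrive next, the squared prediction error of $\hat\theta(S)$ is then at most $\ell$ times the average under $M(S)$.

**Lemma 1.** Let $S,D$ be symmetric and $M=M(S)$.

(a) If $\mu I+M^{1/2}DM^{1/2}\succ0$, then
$$\Phi(S+D)-\Phi(S)\ge\mu\log\det\big(I+M^{1/2}DM^{1/2}/\mu\big).$$

(b) For $0<\epsilon<1$, let $M_\epsilon=(1-\epsilon)\xi_\theta\xi_\theta^\top+\epsilon M(0)$. Then
$$\Phi(S)-\Phi(0)\le\operatorname{tr}(SM_\epsilon)+\mu(p+1)\log(1/\epsilon).$$

*Proof.* (a) Optimality of $M$ gives $\operatorname{tr}\big((S-\mu M^{-1})(M'-M)\big)\ge0$ for all $M'\in\mathcal M$. With $P=\mu M^{-1}+D\succ0$, it follows that
$$\operatorname{tr}\big((S+D)M'\big)-\mu\log\det M'\ \ge\ \operatorname{tr}(SM)-\mu(p+1)+\operatorname{tr}(PM')-\mu\log\det M'.$$
Over all $M'\succ0$, the right side is least at $M'=\mu P^{-1}$. Its value there is $\operatorname{tr}(SM)+\mu\log\det(P/\mu)$, which gives (a).

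(b) Insert $M_\epsilon\in\mathcal M$ in (5) and use $M_\epsilon\succeq\epsilon M(0)$. ∎

### 4.3 Switched Adaptive Safety

Each model is designed as if it were the true one, with the usual damping term of input-to-state safety [19].

**Definition 2 (Robust Unmatched Barrier Family).** The functions $h_\vartheta$ and locally Lipschitz feedbacks $k_\vartheta:\mathbb X\to\mathbb U$ form a *robust family* with gain $\kappa>0$ and margin $b>0$ if, for all $\vartheta\in\Theta$ and $x\in\mathcal C_\vartheta$,
$$\nabla h_\vartheta^\top\big[f-\Delta^\top\vartheta+gk_\vartheta\big]\ge-\alpha(h_\vartheta-b)+\frac\kappa2|\sigma^\top\nabla h_\vartheta|^2. \tag{7}$$
An initial state is *admissible* if $h_\vartheta(x_0)\ge b$ for some $\vartheta\in\Theta$.

For $\sigma=0$, condition (7) is (2). We measure the disturbance by
$$E=\frac1{2\kappa}\int_0^\infty|w|^2\,dt .$$
If $\theta$ were known, (7) would give $\dot h_\theta\ge-\alpha(h_\theta-b)-|w|^2/(2\kappa)$. The known-model margin is therefore $b=E$.

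**Assumption 2.** There are constants $\omega,G,B>0$ such that, for all $x\in\mathcal C$ and $\vartheta,\vartheta'\in\Theta$,
$$|h_\vartheta(x)-h_{\vartheta'}(x)|\le\omega,\qquad|\nabla h_\vartheta(x)|\le G,\qquad|\Delta(x)^\top(\vartheta-\vartheta')|\le B .$$

This holds automatically when $\mathcal C$ is bounded and $h$ is jointly $C^1$. We need no continuity in $\vartheta$.

Choose $\eta>0$, and set
$$c=-\alpha(-\eta)>0,\qquad W(x)=\sigma\sigma^\top+\frac{c}{\kappa G^2}I .$$
Wherever $0\le h_\vartheta\le b-\eta$, condition (7) implies
$$\nabla h_\vartheta^\top\big[f-\Delta^\top\vartheta+gk_\vartheta\big]\ge\frac c2+\frac\kappa2\nabla h_\vartheta^\top W\nabla h_\vartheta. \tag{8}$$

The prediction error of model $\vartheta$ and its loss are
$$r_\vartheta=\dot x-f+\Delta^\top\vartheta-gu,\qquad J_\vartheta=\frac1{2\kappa}r_\vartheta^\top W^{-1}r_\vartheta=\xi_\vartheta^\top Q\,\xi_\vartheta .$$
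The last identity, taken over $\vartheta\in\mathbb R^p$, defines a measured matrix $Q(t)\succeq0$. Since $r_\vartheta=\Delta^\top(\vartheta-\theta)+\sigma w$ and $\sigma^\top W^{-1}\sigma\preceq I$, on $\mathcal C$ we have
$$J_\theta\le\frac{|w|^2}{2\kappa},\qquad\big|\sqrt{J_\vartheta}-\sqrt{J_{\vartheta'}}\big|\le\frac{GB}{\sqrt{2c}}\quad(\vartheta,\vartheta'\in\Theta). \tag{9}$$

Choose $\delta\in(0,\frac12]$, and put $\tau=\omega/\delta$ and $\mu=\tau/\delta$. Let $\chi$ be the indicator of $J_{\hat\theta}>c/4$. Starting from $t_0=0$ and $S(0)=0$, the adaptation law is
$$\dot S=\chi Q,\qquad \hat\theta=\hat\theta(S(t_k))\ \text{ on }[t_k,t_{k+1}),\qquad t_{k+1}=\inf\Big\{t:\int_{t_k}^t\chi J_{\hat\theta}\,ds=\tau\Big\}. \tag{10}$$
The control is $u=k_{\hat\theta}(x)$. The law uses none of $E$, $B$ and $\ell$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold for a robust family with gain $\kappa$ and margin $b$, and that $x_0$ is admissible. Suppose also that
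$$b\ \ge\ \frac{1+\delta}{1-\delta}\,\ell E+4\ell K+\eta,\qquad K=\frac{(p+1)\,\omega}{\delta^2}\log\Big[\frac{2\ell}\delta\Big(1+\frac{2GB}c\Big)^2\Big]. \tag{11}$$
Then, for every $\theta\in\Theta$, the law (10) has the following properties.

1. $h_{\hat\theta(t)}(x(t))>0$ for all $t$.
2. There are at most $2\delta\ell(E+K)/\omega$ updates after time $0$.
3. If the trajectory exists for all time, then $\liminf_{t\to\infty}h_{\hat\theta(t)}(x(t))\ge b-\eta$.

*Proof.* Write $h(t)=h_{\hat\theta(t)}(x(t))$. We have $h(0)\ge b-\omega>0$. Let $T^*\le\infty$ be the first time at which $h\le0$. Before $T^*$ the state lies in $\mathcal C$.

*Counting the updates.* Let $t_N\le T^*$ be an update time. For $k<N$, put $M_k=M(S(t_k))$ and $D_k=S(t_{k+1})-S(t_k)\succeq0$. By (6) and (10), $\operatorname{tr}(M_kD_k)\ge\tau/\ell$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, Lemma 1(a) gives
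$$\Phi(S(t_N))-\Phi(0)\ge N\mu\log\Big(1+\frac\delta\ell\Big)\ge\frac{N\tau}\ell\Big(1-\frac\delta2\Big).$$

Let $\Lambda=(1+2GB/c)^2$. When $\chi=1$, (9) gives $J_\vartheta\le\Lambda J_{\hat\theta}$ for all $\vartheta\in\Theta$. Hence $\operatorname{tr}(S(t_N)M(0))\le\Lambda N\tau$. Also $\xi_\theta^\top S(t_N)\xi_\theta\le E$. Lemma 1(b) with $\epsilon=\delta/(2\ell\Lambda)$ therefore gives
$$\Phi(S(t_N))-\Phi(0)\le E+\frac{\delta N\tau}{2\ell}+K .$$
Together these bounds yield
$$(1-\delta)N\tau\le\ell(E+K). \tag{12}$$
In particular, updates cannot accumulate.

*Bounding the barrier.* Between updates, whenever $0\le h\le b-\eta$, inequality (8) and completion of the square give
$$\dot h\ \ge\ \frac c2+\frac\kappa2\nabla h_{\hat\theta}^\top W\nabla h_{\hat\theta}+\nabla h_{\hat\theta}^\top r_{\hat\theta}\ \ge\ \frac c2-J_{\hat\theta}\ \ge\ \frac c4-\chi J_{\hat\theta}. \tag{13}$$
Thus $\min\{h,b-\eta\}$ falls by at most $\tau$ between consecutive updates. It falls by at most $\omega$ at an update. This includes an update at $T^*$, because $h(T^{*-})\ge0$ implies $x(T^*)\in\mathcal C$.

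Suppose that $T^*<\infty$, with $N$ updates in $(0,T^*]$. Using (12), $\frac{1+\delta}{1-\delta}\le3$ and $(1+\delta)\tau<K$, we obtain
$$h(T^*)\ge b-\eta-(N+1)(1+\delta)\tau>b-\eta-\frac{1+\delta}{1-\delta}\ell E-4\ell K\ge0 .$$
This contradiction proves part 1, and (12) then proves part 2.

*Recovery.* After the last update, the integral of $\chi J_{\hat\theta}$ is at most $\tau$. For $t\ge s$ beyond that update, (13) gives
$$h(t)\ge\min\Big\{h(s)+\frac c4(t-s),\ b-\eta\Big\}-\int_s^\infty\chi J_{\hat\theta}\,dt' .$$
Let $t\to\infty$ and then $s\to\infty$. ∎

**Remark 1.** The proof evaluates $\Delta$ only along the closed loop. It applies unchanged to a regressor $\Delta(x,u)$, and so to an uncertain input matrix, provided the bound $B$ holds for the inputs used. Nonconvex sets $\Theta$ arise naturally when the entries of $\theta$ are nonlinear functions of physical parameters.

**Remark 2.** Like the composite law of [3], the law (10) uses $\dot x$. Each update solves the convex program (5) and minimizes a quadratic over $\Theta$. Their computational cost depends on how $\Theta$ is described.

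### 4.4 Optimality of the Margin

The next result applies to every *causal controller*, meaning any nonanticipative rule that produces a measurable input in $\mathbb U$ from the state history.

**Theorem 2.** Fix $\Theta$, $\alpha$, $\kappa$, $\omega$ and $0<L<\ell$. For every $b>0$ there are a system (1), a robust family with gain $\kappa$ and margin $b$, and an initial state with the following properties.

1. $h_\vartheta(x_0)=b$ for all $\vartheta$, and Assumption 2 holds with the given $\omega$, with $G=1+\omega$, and with $B=O(b+|\alpha(-b)|)$.
2. For every causal controller, some $\theta\in\Theta$ and some disturbance with $E\le(b+\omega)/L$ drive the state out of $\mathcal C$.

*Proof.* First suppose that $\ell>1$. Increasing $L$ strengthens the claim, so assume $L>1$, and put $R=\sqrt{L-1}$. By Definition 1 and (4), there is a finitely supported distribution $\pi$ on $\Theta$ whose normalized parameters $\phi_\vartheta=\Sigma^{-1/2}(\vartheta-\bar\theta)$ satisfy
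$$\mathbb E_\pi\phi=0,\qquad\mathbb E_\pi\phi\phi^\top=I,\qquad\min_{\vartheta\in\Theta}|\phi_\vartheta|>R .$$
Set $\kappa_0=\kappa R/L$ and $\beta=\omega/(2\max_\Theta|\phi_\vartheta|)$. Let $u$ range over the unit ball of $\mathbb R^p$, and consider
$$\dot x_1=\Omega^2\Big[\kappa_0(z^\top\phi_\theta-R)+\frac\kappa2\Big]+\Omega w,\qquad\dot z=\frac{\Omega^2\kappa_0}\beta(u-z). \tag{14}$$
This system is affine in $\theta$, and $\mathbb X=\mathbb R\times\{|z|\le1\}$ is invariant. Take
$$x_0=(b,0),\qquad h_\vartheta=x_1+\beta z^\top\phi_\vartheta,\qquad k_\vartheta=\phi_\vartheta/|\phi_\vartheta| .$$
The left side of (7) equals $\Omega^2\kappa_0(|\phi_\vartheta|-R)+\kappa\Omega^2/2$. Hence (7) holds for $\Omega^2=C_0(b+|\alpha(-b)|)$, with a large enough $C_0\ge4/\kappa$ independent of $b$. Since $\beta|\phi_\vartheta|\le\omega/2$, part 1 follows.

Put $U=\kappa\Omega^2/2$ and $w_\theta=-\Omega\kappa_0(z^\top\phi_\theta+1/R)$. Using $\kappa_0(R+1/R)=\kappa$ and $|z|\le1$, we find that $w=w_\theta$ gives
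$$\dot x_1=-U\ \text{ for every }\theta,\qquad\mathbb E_\pi\frac{w_\theta^2}{2\kappa}\le\frac UL. \tag{15}$$
The state $z$ is determined by past inputs, so a causal controller is a nonanticipative map from the path of $x_1$ to $u$. All pairs $(\theta,w_\theta)$ therefore produce the same trajectory. At time $(b+\omega)/U$ it has $x_1=-\omega$, so it lies outside $\mathcal C$. Set $w=0$ afterwards. By (15), some $\theta$ in the support of $\pi$ has $E\le(b+\omega)/L$.

If $\ell=1$, then $L<1$. Use $\dot x_1=U+\Omega w$ and $h_\vartheta=x_1$, with $U=\kappa\Omega^2/(2L)$. Condition (7) again holds for large $C_0$, and $w_\theta=-2U/\Omega$ satisfies (15). The same argument applies. ∎

**Corollary 1.** Fix $\Theta,\kappa,\omega$ and a linear $\alpha$. Consider all systems with a robust family of margin $b$, an admissible initial state, and $GB\le b^2$ in Assumption 2. Let $E^*(b)$ be the supremum of the energy bounds under which each such system has a causal controller keeping $x$ in $\mathcal C$ for all $\theta\in\Theta$. Then
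$$\lim_{b\to\infty}\frac b{E^*(b)}=\ell(\Theta).$$

*Proof.* For fixed $\delta$ and $\eta$, Theorem 1 has $K=O(\log b)$, so the upper limit is at most $\frac{1+\delta}{1-\delta}\ell$. For each $L<\ell$, the systems of Theorem 2 belong to the class once $b$ is large, so the lower limit is at least $L$. ∎

## 5 Extension: Adaptive Safety with Brownian Noise

Now let $w$ be a standard Brownian motion, and consider
$$dx=(f-\Delta^\top\theta+gu)\,dt+\sigma\,dw .$$
A *stochastic robust family* is defined as in Definition 2, with $h_\vartheta\in C^2$ and with $\frac12\operatorname{tr}(\sigma^\top\nabla^2h_\vartheta\,\sigma)$ added to the left side of (7). The same term then appears in (8). We require $h$ and $k$ to be Borel in $(x,\vartheta)$.

For a known model, $e^{-\kappa h_\theta}$ is a supermartingale while $0\le h_\theta\le b$. The classical argument [20] therefore gives the risk exponent $\kappa$.

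Squared prediction errors are now infinite, so we change the update times and the data added to $S$. The law has parameters $\tau,\mu,T_0$. At every multiple of $T_0$, it resets $S=0$. At each update time $t_k$, resets included, it selects $\hat\theta=\hat\theta(S)$ and records the mean $\bar\theta$ and covariance $\Sigma$ of $M(S)$. It then applies $u=k_{\hat\theta}(x)$ and computes
$$A=-\Delta W^{-1/2},\qquad d\nu=W^{-1/2}\big[dx-(f-\Delta^\top\bar\theta+gu)\,dt\big],\qquad v=\operatorname{tr}(A^\top\Sigma A),$$
$$V=\int_{t_k}^tv\,ds,\qquad\zeta=\Sigma^{1/2}\int_{t_k}^tA\,d\nu .$$
Unless a reset comes first, the next update occurs when $V+|\zeta|^2/\tau=\tau$. At that time $S$ is replaced by $S+D$, where the symmetric matrix $D$ is defined by
$$\xi_\vartheta^\top D\,\xi_\vartheta=\frac12\int_{t_k}^t|A^\top(\vartheta-\bar\theta)|^2ds-(\vartheta-\bar\theta)^\top\int_{t_k}^tA\,d\nu\qquad(\vartheta\in\mathbb R^p). \tag{16}$$

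**Theorem 3.** Suppose that Assumptions 1 and 2 hold for a stochastic robust family with gain $\kappa$ and margin $b$. Suppose also that $|\sigma^\top\nabla h_\vartheta|\le H$ on $\mathcal C$ for all $\vartheta$, and that $x_0$ is admissible. For every $L>\ell$ and $\eta>0$, the parameters $\tau,\mu,T_0$ can be chosen so that, for all $\theta\in\Theta$ and $T\ge0$,
$$\mathbb P_\theta\big(h_{\hat\theta(t)}(x(t))\le0\text{ for some }t\le T\big)\le C(1+\Gamma T)\exp\Big(-\frac{\kappa(b-b_0)}L\Big).$$
Here $C$ depends only on $L,\ell,p$, and
$$b_0=\eta+C\Big(\omega+\frac1\kappa\Big)\log\Big(2+\frac{GB}c\Big),\qquad\Gamma=\kappa(c+GB+\kappa H^2).$$

*Proof.* *Choice of parameters.* Fix $L'\in(\ell,L)$ and put $\lambda=\kappa/L'$. Choose $\delta\in(0,\frac12]$ so small that $(1-\delta)^2L\ge L'$ and
$$(y_1+4\delta y_2)^2+2\sqrt{\ell-1}\,y_1y_2\le L'y_1^2+(1-8\delta)y_2^2\qquad\text{for all }y_1,y_2. \tag{17}$$
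This is possible because, at $\delta=0$, the right side minus the left side is positive definite. Set
$$\tau=\frac{1+\lambda\omega}\delta,\qquad\mu=\frac\tau\delta,\qquad\bar v=\frac{\kappa G^2B^2}c,\qquad\epsilon=\min\Big\{\delta,\frac{\lambda c}{4\bar v}\Big\},$$
$$K_0=2\delta\tau+\mu(p+1)\log\frac1\epsilon,\qquad T_0=\frac{4K_0}{\lambda c},\qquad r=\lambda(b-\eta)-4K_0 .$$
For large $C$ we have $r\ge\lambda(b-b_0)$. We may assume $r>0$, since otherwise the claim is trivial.

Define $h(t)$ and $T^*$ as before, and set all integrands to zero after $T^*$ or explosion. Before that time, $|A^\top(\vartheta-\vartheta')|^2\le\bar v$ on the convex hull of $\Theta$, so $A$ is bounded. Each update other than a reset therefore requires an oscillation of fixed size in the continuous process $(t,\int_0^t A\,d\nu)$. Hence updates do not accumulate.

Divide time into cells of length $d=T_0/\lceil\Gamma T_0\rceil$. Since $\Gamma T_0\ge1$, we have $1/(2\Gamma)\le d\le1/\Gamma$. Put $h(0^-)=b$, so that the first selection is a drop of at most $\omega$. If $T^*\le T$, let $s\le T^*$ be the last time with $\max\{h(s^-),h(s)\}\ge b-\eta$.

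Fix a cell $[s_1-d,s_1)$, and let $s_0$ be the last multiple of $T_0$ not exceeding $s_1-d$. We bound the probability that $T^*\le T$ and $s$ lies in this cell. On that event, let $[s_0,T^*]$ contain $N$ updates, of which $P$ are resets. They divide this interval into $N$ pieces. Unmarked integrals below run over $[s_0,T^*]$.

*The barrier.* On $(s,T^*)$ we have $0<h<b-\eta$, so the drift of $h$ is at least $-GB$. From $s$ until the earlier of $s_1$ and $T^*$, the continuous part of $h$ thus falls by at most
$$Y=GBd+2\sup_{s_1-d\le t\le s_1}\Big|\int_{s_1-d}^t\nabla h_{\hat\theta}^\top\sigma\,dw\Big| .$$
Let $a=W^{1/2}\nabla h_{\hat\theta}$ after $s_1$, and $a=0$ before $s_1$. By (4) and (6), $|A^\top(\hat\theta-\bar\theta)|^2\le(\ell-1)v$. Between updates in $(s_1,T^*)$, Itô's formula and (8) give
$$dh\ge\Big[\frac c2+\frac\kappa2|a|^2-|a|\sqrt{(\ell-1)v}\Big]dt+a^\top d\nu .$$
Since $T^*-s_1\ge(P-2)T_0$ and $h(T^*)\le0$, it follows that
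$$\lambda(b-\eta-Y)\le\lambda\omega N-2K_0(P-2)-\lambda\!\int a^\top d\nu+\lambda\!\int\Big[|a|\sqrt{(\ell-1)v}-\frac\kappa2|a|^2\Big]dt. \tag{18}$$

*The estimator.* On each piece, complete or not, $V\le\tau$ and $|\zeta|\le\tau$. Factor $M(S)=FF^\top$ with $F=\begin{pmatrix}1&0\\\bar\theta&\Sigma^{1/2}\end{pmatrix}$. By (16),
$$F^\top DF=\frac12\begin{pmatrix}0&-\zeta^\top\\-\zeta&\int_{t_k}^t\Sigma^{1/2}AA^\top\Sigma^{1/2}ds\end{pmatrix}.$$
This matrix has the same eigenvalues as $M^{1/2}DM^{1/2}$. Its trace is $V/2$, and its Frobenius norm is at most $\tau\le\mu/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, Lemma 1(a) gives
$$\Phi(S+D)-\Phi(S)\ge V/2-\delta\tau .$$

Let $\theta_\epsilon$ and $\Sigma_\epsilon$ be the mean and covariance of $M_\epsilon$, and put $e=A^\top(\bar\theta-\theta_\epsilon)$. Then
$$\operatorname{tr}(A^\top\Sigma_\epsilon A)\le\epsilon\bar v,\qquad|A^\top(\theta-\theta_\epsilon)|^2\le\epsilon^2\bar v .$$
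By (16), $\operatorname{tr}(DM_\epsilon)$ is at most the integral of $e^\top d\nu+\frac12(|e|^2+\epsilon\bar v)\,dt$ over the piece. Summing between resets and applying Lemma 1(b), we get
$$0\le\delta\tau N+P\mu(p+1)\log\frac1\epsilon+\int e^\top d\nu+\frac12\int\big(|e|^2-v+\epsilon\bar v\big)dt. \tag{19}$$

*The number of updates.* Put $q=A^\top\Sigma^{1/2}\zeta/\tau$, so $|q|^2\le v$. The innovation satisfies
$$d\nu=A^\top(\theta-\bar\theta)\,dt+W^{-1/2}\sigma\,dw,$$
and $W^{-1/2}\sigma$ has operator norm at most $1$. On each piece, Itô's formula therefore gives $|\zeta|^2\le2\tau\int_{t_k}^tq^\top d\nu+V$. Summing $V+|\zeta|^2/\tau$ over all pieces and using $\tau\ge1$, we obtain
$$(N-P)\tau\le2\int v\,dt+2\int q^\top d\nu. \tag{20}$$

*One supermartingale.* Add (18) and (19). Use $\lambda\omega\le\delta\tau$ and then (20). With the predictable process $\psi=e-\lambda a+4\delta q$, the result is
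$$\lambda(b-\eta-Y)\le PK_0-2K_0(P-2)+\int\psi^\top d\nu+\int\Big(Z+\frac{\epsilon\bar v}2\Big)dt,$$
where
$$Z=\tfrac12|e|^2-\big(\tfrac12-4\delta\big)v-\tfrac{\lambda\kappa}2|a|^2+\lambda|a|\sqrt{(\ell-1)v}.$$
Apply (17) with $y_1=\lambda|a|$ and $y_2=\sqrt v$. This gives
$$Z\le\tfrac12|e|^2-\tfrac12|\psi-e|^2=\psi^\top e-\tfrac12|\psi|^2 .$$
Moreover,
$$d\nu+e\,dt=A^\top(\theta-\theta_\epsilon)\,dt+W^{-1/2}\sigma\,dw,\qquad\psi^\top A^\top(\theta-\theta_\epsilon)\le\tfrac\delta2|\psi|^2+\tfrac12\epsilon\bar v .$$
Finally, $\int\epsilon\bar v\,dt\le\epsilon\bar vPT_0\le PK_0$. All terms containing $P$ now cancel, leaving
$$r\le\lambda Y+X_{T^*},\qquad X_t=\int_{s_0}^t\psi^\top W^{-1/2}\sigma\,dw-\frac{1-\delta}2\int_{s_0}^t|\psi|^2dt' .$$

The process $\exp((1-\delta)X_t)$ is a nonnegative supermartingale starting at $1$. Its maximal inequality gives
$$\mathbb P_\theta\Big(\sup_tX_t\ge(1-\delta)r\Big)\le\exp\big(-(1-\delta)^2r\big).$$
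The stochastic integral in $Y$ has quadratic variation at most $H^2d$. The same inequality, applied to its exponential martingales with parameters $\pm2\lambda/\delta$, gives
$$\mathbb P_\theta(\lambda Y\ge\delta r)\le2\exp\Big(\frac{\lambda GBd}\delta+\frac{2\lambda^2H^2d}{\delta^2}-r\Big)\le2\exp\Big(\frac2{\delta^2}-r\Big).$$
At most $1+2\Gamma T$ cells meet $[0,T]$. Summing over them and using $(1-\delta)^2\lambda\ge\kappa/L$ completes the proof. ∎

**Theorem 4.** Fix $\Theta,\kappa,\omega$ and a linear $\alpha$. Consider all systems satisfying the hypotheses of Theorem 3 with margin $b$, $GB\le b^2$ and $H\le b^2$. Define
$$\mathcal R(b)=\sup_{\text{systems}}\ \inf_{\text{causal controllers}}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta(x\text{ leaves }\mathcal C\text{ by time }1).$$
Then
$$\lim_{b\to\infty}\frac1b\log\frac1{\mathcal R(b)}=\frac\kappa{\ell(\Theta)} .$$

*Proof.* In this class, $b_0$ and $\log(1+\Gamma)$ are $O(\log b)$. Theorem 3 shows that the lower limit is at least $\kappa/\ell$.

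For the converse, fix $L<\ell$, and drive the system of Theorem 2 by Brownian noise. Its barriers are affine in the state, so the Itô term vanishes. The system belongs to the class for large $b$. Fix a causal controller and $\delta\in(0,1)$. Put $T=(1+\delta)b/U$, which is at most $1$ because $U\ge\kappa\Omega^2/2\ge2b$.

Let $\mathbb Q$ be the law on $[0,T]$ under which $(x_1(t)-b+Ut)/\Omega$ is a standard Brownian motion. By (15), its drift differs from the drift under $\mathbb P_\theta$ by the bounded process $\Omega w_\theta$. Girsanov's theorem gives
$$\mathbb E_\pi\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\theta)=\frac12\,\mathbb E_{\mathbb Q}\int_0^T\mathbb E_\pi w_\theta^2\,dt\le\frac{\kappa(1+\delta)b}L .$$
Choose $\theta$ whose divergence is at most this average.

The event $\mathcal A=\{x_1(T)\le-\omega\}$ implies that the state has left $\mathcal C$. Under $\mathbb Q$, the variable $x_1(T)$ has mean $-\delta b$ and variance at most $4b/\kappa$. Hence $\mathbb Q(\mathcal A)\to1$, independently of the controller. The data-processing inequality gives
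$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P_\theta(\mathcal A)}\le\frac{\kappa(1+\delta)b}L+\log2 .$$
Let $b\to\infty$, then $\delta\to0$ and $L\to\ell$. ∎

## 6 Concluding Remarks

Under Assumption 2, barriers designed one model at a time suffice for adaptive safety with disturbances, provided their margin is large enough. The worst-case leading-order price of not knowing the model is the factor $\ell(\Theta)$, for both finite-energy disturbances and Brownian noise. Certainty equivalence approaches this factor, and no causal controller improves on it. We do not claim that the additive terms in Theorems 1 and 3 are optimal. Their best dependence on $p$ and $\delta$ remains open, as does the effect of measurement noise.

## 7 Appendix

*Proof of Proposition 1.* (a) Leverage is at least $1$ by (4). Its average under a distribution with moment matrix $M$ is $\operatorname{tr}(M^{-1}M)=p+1$.

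(b) Represent $M$ by a finitely supported distribution. One of the $j$ convex sets has mass at least $1/j$, and it contains its conditional mean $\vartheta$. Jensen's inequality gives $\xi_\vartheta\xi_\vartheta^\top\preceq jM$.

(c) Since $\Theta$ is closed and not convex, it contains distinct points $\vartheta_1,\vartheta_2$ whose open segment misses $\Theta$. Write $\xi_i=\xi_{\vartheta_i}$, and let $M=\frac12(\xi_1\xi_1^\top+\xi_2\xi_2^\top)$. Approximate $M$ by positive definite elements of $\mathcal M$. By compactness of $\Theta$, some $\vartheta\in\Theta$ satisfies $\xi_\vartheta\xi_\vartheta^\top\preceq\ell M$.

Then $\xi_\vartheta$ lies in the range of $M$, so $\xi_\vartheta=s\xi_1+(1-s)\xi_2$ with $s\notin(0,1)$. By symmetry, assume $s\ge1$. Testing the matrix inequality on a vector $y$ with $y^\top\xi_1=1$ and $y^\top\xi_2=0$ gives $1\le s^2\le\ell/2$.

(d) Use the uniform distribution on the inner sphere, or on $\{-1,1\}^p$ with $r_1=\sqrt p$. It has mean $0$ and covariance $(r_1^2/p)I$. By (4), every point of $\Theta$ has leverage at least $p+1$. ∎
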